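\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\boldsymbol{1}}

\title{Nearly quadratic lower bounds for cancellation-free linear \\ schemes with diagonal-plus-low-rank M-matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of entrywise accurate computation with M-matrices that are low-rank updates of diagonal matrices, a task which arises in the decoupled doubling algorithm (dADDA) for M-matrix algebraic Riccati equations (MAREs). Our model is the linear scheme: a straight-line program which is linear in the right-hand side, and whose coefficients are precomputed from the matrix free of charge. For every fixed $r>10^6$ and all large $n$, we give a randomized construction of a symmetric, well-conditioned M-matrix $M=I-P$ of order $n$, with $P>0$ of rank at most $r$, for which every cancellation-free linear scheme for $Mx=b$ has at least $n^{2-1000/\sqrt r}$ steps. This holds even if the entries of $x$ are only required within a factor $n^{2/\sqrt r}$. The bound persists for schemes with subtractions, provided that they amplify entrywise rounding errors by at most the same factor. For suitable MAREs, it also holds for applying the iteration matrix of the dADDA, and for applying a solution of rank at most $r$. Conversely, for any $P\ge0$ of fixed rank $r$, there are exact cancellation-free schemes with $\bigO(n)$ steps if $r\le3$, $\bigO(n\log n)$ steps if $r=4$, and $\bigO(n^{2-2/(r-1)})$ steps if $r\ge5$.
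\end{abstract}

\section{Introduction}\label{sec:intro}

An M-matrix algebraic Riccati equation (MARE) has the form
\begin{equation}\label{eq:mare}
XCX-XD-AX+B=0,\qquad W=\begin{bmatrix}D&-C\\-B&A\end{bmatrix},
\end{equation}
with $W$ being a nonsingular or an irreducible singular M-matrix. It has a minimal nonnegative solution $X$ \cite{guo2001}, whose tiny entries are determined by the data as accurately, in the relative sense, as the large ones \cite{xueXL2012}. The doubling algorithms in \cite{nguyenP2015,xueL2017} attain such accuracy by avoiding cancellation, with all linear systems solved by the GTH-like algorithm \cite{alfaXY2002}; see \cite{iannazzoNP2026} for a recent account. These algorithms have cubic cost.

For large-scale problems, Guo, Chu and Liang \cite{guoCL2020} proposed the dADDA. They assume that $B$ and $C$ have full rank factorizations with few, nonnegative columns, and they approximate $X$ by a product of nonnegative factors. The left factor is generated by repeated application of
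\begin{equation}\label{eq:cayley}
A_{\alpha,\beta}=(I+\beta A)^{-1}(I-\alpha A),\qquad
0\le\alpha\le\min_i a_{ii}^{-1},\quad 0\le\beta\le\min_j d_{jj}^{-1},\quad \alpha+\beta>0,
\end{equation}
and the right factor is generated likewise from $D$. For a diagonal matrix minus a positive rank-one matrix, they solve the associated systems in $\bigO(n)$ flops without cancellation. It is stated in \cite[Remark~2.1]{guoCL2020}, with the details omitted, that the technique and its linear cost extend to M-matrices
\begin{equation}\label{eq:dplr}
M=D_M+U_MV_M^{\T},\qquad D_M \text{ diagonal},\quad U_M,V_M\in\R^{n\times r},\quad r\ll n.
\end{equation}
This is so when $-U_M$ and $V_M$ are nonnegative. For general signs the Sherman--Morrison--Woodbury formula (SMWF) still has linear cost, but it subtracts. One may then ask whether low rank by itself makes cancellation-free computation cheap, perhaps through sparse, hierarchical or recursive formulae in place of the SMWF.

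In this paper, we show that it does not. We consider all linear schemes, that is, straight-line programs which form linear combinations of the entries of the right-hand side, after unlimited preprocessing of the matrix. Our results are as follows.
\begin{enumerate}
\item For fixed $r>10^6$ and large $n$, there is an M-matrix $M=I-P$, with $P>0$ of rank at most $r$, for which every cancellation-free scheme needs $n^{2-1000/\sqrt r}$ steps, even for an entrywise approximation within the factor $K=n^{2/\sqrt r}$. A shorter scheme with this accuracy must subtract, and it amplifies rounding errors by more than $K$ in some entry. With rank at most $\ln^2n$ and fixed $K$, the bound becomes $n^2/(\ln n)^{803}$.
\item The same bounds hold for applying $A_{\alpha,\beta}$ in one MARE, for all admissible parameters, and for applying $X$ in another MARE, where $B$, $C$ and $X$ have rank at most $r$. Thus, for linear schemes, the extension to \eqref{eq:dplr} needs a further hypothesis, and the nonnegative factorizations of $B$ and $C$ in \cite{guoCL2020} cannot be weakened to low rank.
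\item If $-U_MV_M^{\T}\ge0$ and $r\le3$, there is a cancellation-free scheme of linear length, whatever the signs of the factors. For $r=4$ the length $\bigO(n\log n)$ suffices, and for each fixed $r\ge5$ the exponent can be lowered from $2$ to $2-2/(r-1)$.
\end{enumerate}

There are three lines of related work. Firstly, cancellation-free schemes are known in complexity theory as monotone linear circuits. The classical nearly quadratic lower bounds concern $0/1$ matrices without large blocks of ones \cite{chazelle1997,juknaS2013}. Such matrices have unbounded rank, and the arguments use the zero pattern, whereas our matrices are positive. To our knowledge, no superlinear lower bound has been published for matrices of bounded rank. Deriving lower bounds from a stability requirement goes back to Miller \cite{miller1975}.

Secondly, the nonnegative rank can be much larger than the rank. It can be at least $\sqrt{2n}$ at rank three \cite{fioriniRT2012}, and $n^{1-o(1)}$ at rank $n^{o(1)}$ \cite{kwanSZ2022}. Such bounds only exclude products of two thin factors, and they do not bound the length of a scheme. In fact, the matrices in \cite{fioriniRT2012} have schemes of length $\bigO(n)$ by Theorem~\ref{thm:upper}.

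Thirdly, the entries of our matrices are squared inner products. De Gois, Santos and Vieira \cite{deGoisSV2026} recently proved that the corresponding quantum statistics, in dimension four or more, have no exact simulation with finite classical communication. That is a continuous statement in the same spirit as our Lemma~\ref{lm:projection}.

Our proof borrows several ideas. Testing all large blocks against one signed weight is the corruption method, as in \cite{razborov1992}. The smoothness of most projections of a spread-out measure is classical \cite{mattila2015}, and Fourier methods were applied to inner products in bounded dimension in \cite{hatamiHL2020}. Describing a block by a small random sample follows \cite{alonFKK2003}.

We define the model in Section~\ref{ssec:schemes}, and we prove the lower bound for squared inner products in Sections~\ref{ssec:blocks}--\ref{ssec:proof}. The upper bounds are given in Section~\ref{ssec:upper}. The hard M-matrices and MAREs are presented in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} lists what remains open.

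\subsection*{Notations}
Inequalities and absolute values of matrices are entrywise, and $\supp$ is the set of positions of the nonzero entries. By $e_j$, $\one$ and $\one_J$ we denote the $j$th unit vector, the vector of all ones and the indicator vector of an index set $J$. The bracket $[\,\cdot\,]$ is $1$ when the enclosed statement holds and $0$ otherwise. We write $\vol$, $\Pr$ and $\E$ for Lebesgue measure, probability and expectation; all sets and functions are measurable. The cube $[-\frac12,\frac12]^d$ is denoted by $\Omega$. Constants in $\bigO(\cdot)$ may depend on $r$ and $d$.

\section{Linear schemes with high accuracy}\label{sec:main}

\subsection{Linear schemes}\label{ssec:schemes}

A \emph{linear scheme} of length $s$ with input $b\in\R^n$ sets $w_j=b_j$ for $j\le n$ and performs the steps
\begin{equation}\label{eq:step}
w_a=\lambda_aw_{a'}+\mu_aw_{a''},\qquad a',a''<a,\quad a=n+1,\dots,n+s.
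\end{equation}
The indices $a',a''$ and the real coefficients $\lambda_a,\mu_a$ do not depend on $b$. Each of the $n$ outputs is one of $w_1,\dots,w_{n+s}$, so the scheme \emph{evaluates} $b\mapsto Hb$ for some $H\in\R^{n\times n}$. It is \emph{cancellation-free} if all $\lambda_a,\mu_a\ge0$. An addition or a scaling is a single step, so lower bounds on $s$ are lower bounds on flops. The substitutions in the GTH-like algorithm are cancellation-free schemes, and so is the solver in \cite[Remark~2.1]{guoCL2020}.

For schemes with subtractions we take rounding errors into account. We let each of the two terms in \eqref{eq:step} suffer an arbitrary relative perturbation of size at most $\mathrm u$. Write $w_a=c_a^{\T}b$, and let $g_a\in\R^n$ be the change in the outputs caused by adding $1$ to $w_a$ just after it is formed. The \emph{error matrix} of the scheme is
\[
\mathcal E=\sum_{a>n}|g_a|\,\bigl(|\lambda_ac_{a'}|+|\mu_ac_{a''}|\bigr)^{\T}.
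\]
To first order in $\mathrm u$, the error in the outputs is at most $\mathrm u\,\mathcal Eb$ for $b\ge0$, and for $b=e_j$ the worst error in the $i$th output equals $\mathrm u\,\mathcal E_{ij}$. Hence $\mathcal E\le KN$ holds if and only if the first-order error is at most $K\mathrm u\,Nb$ for all $b\ge0$.

\begin{definition}\label{def:accurate}
Let $N\ge0$ and $K\ge1$. A linear scheme evaluating $H$ is \emph{$K$-accurate for $N$} if $K^{-1}N\le H\le KN$ and at least one of the following holds:
\begin{enumerate}
\item[(a)] the scheme is cancellation-free;
\item[(b)] $\mathcal E\le KN$.
\end{enumerate}
\end{definition}

\begin{remark}\label{rk:signs}
Nothing is lost in (a) by requiring nonnegative coefficients. Suppose that, for just one input $b>0$, no step adds two terms of opposite signs. By induction, each $c_a$ is then nonnegative or nonpositive, and $|c_a|=|\lambda_a||c_{a'}|+|\mu_a||c_{a''}|$. So the coefficients $|\lambda_a|,|\mu_a|$ give a cancellation-free scheme evaluating $|H|$.
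\end{remark}

The following theorem is the source of all our lower bounds.

\begin{theorem}\label{thm:core}
Let $K\ge1$, and let $n,d,\Lambda$ be positive integers with
\begin{equation}\label{eq:Lambda}
\max\bigl\{4n^{3/d},\ 3000\,dK,\ 3\ln^2(32n)\bigr\}\le\Lambda\le n^{1/401}.
\end{equation}
Let $x_1,\dots,x_n,y_1,\dots,y_n$ be independent and uniformly distributed in $\Omega$, and define $N_{ij}=(x_i^{\T}y_j)^2$. Then, with probability at least $1/4$, every linear scheme which is $K$-accurate for a positive multiple of $N$ has length at least $n^2\Lambda^{-401}$.
\end{theorem}

Note that $\rank N\le d(d+1)/2$, and that \eqref{eq:Lambda} forces $d>1203$. Until the end of Section~\ref{ssec:proof}, we assume \eqref{eq:Lambda} and set
\begin{equation}\label{eq:parameters}
L=8n,\quad \eta=\Lambda^{-20},\quad \tau=(\eta/\Lambda)^3=\Lambda^{-63},\quad
\Delta=\Lambda\tau^{-2}=\Lambda^{127},\quad k=\Delta/\tau=\Lambda^{190}.
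\end{equation}
We shall use the weight
\[
\Gamma(t)=\frac1{2\Lambda}\bigl[\,|t|\le\eta\,\bigr]-\bigl[\,|t|\le\eta/\Lambda\,\bigr]\in[-1,1].
\]
Its integral is negative against a constant and positive against $t^2$, so it detects a double zero at the origin. We show that a short scheme builds most entries of $N$ from constant $k\times k$ blocks, and that $\Gamma$ detects no double zero on any such block.

\subsection{Short schemes yield large blocks}\label{ssec:blocks}

A \emph{block sum} is a nonnegative combination of matrices $\one_I\one_J^{\T}$ with $|I|=|J|=k$.

\begin{lemma}\label{lm:blocks}
Suppose that a scheme of length $s$ is $K$-accurate for a matrix $\Phi\ge0$ of order $n$. Then there are a block sum $R$ and a set $\mathcal S$ of at most $3sk^2+nk$ positions such that
\[
R\le2K\Phi,\qquad R_{ij}\ge K^{-1}\Phi_{ij}\quad\text{for }(i,j)\notin\mathcal S.
\]
\end{lemma}

\begin{proof}
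Let $\mathcal K$ be the cone generated by the vectors $\one_J$ with $|J|=k$. Given $c\in\R^n$, start from $|c|$ and, as long as $k$ positive entries remain, subtract from $k$ of them their minimum. Every subtraction creates a zero. The total subtracted is a vector $c^\flat\in\mathcal K$ with $c^\flat\le|c|$, and the set $T(c):=\supp(|c|-c^\flat)$ has fewer than $k$ elements.

We shall choose vectors $q_a$ with fewer than $k$ nonzero entries, where $q_j=e_j$ for $j\le n$. For $a>n$, the vector
\[
\delta_a:=\lambda_aq_{a'}+\mu_aq_{a''}-q_a
\]
then has fewer than $3k$ nonzero entries. The differences $c_a-q_a$ vanish for $a\le n$ and satisfy
\begin{equation}\label{eq:defect}
c_a-q_a=\lambda_a(c_{a'}-q_{a'})+\mu_a(c_{a''}-q_{a''})+\delta_a,\qquad a>n.
\end{equation}
By the definition of $g_a$ and superposition, we obtain
\begin{equation}\label{eq:expansion}
H=Q+\sum_{a>n}g_a\delta_a^{\T},
\end{equation}
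where the rows of $Q$ are the $q_a^{\T}$ belonging to the outputs. Let $\mathcal S$ be the union of $\supp Q$ and the sets $T(g_a)\times\supp\delta_a$, so that $|\mathcal S|\le nk+3sk^2$. If $h_a\in\mathcal K$ and $h_a\ge|\delta_a|$, then $R:=\sum_{a>n}g_a^\flat h_a^{\T}$ is a block sum, and \eqref{eq:expansion} gives $R_{ij}\ge H_{ij}\ge K^{-1}\Phi_{ij}$ outside $\mathcal S$. It remains to choose $q_a$ and $h_a$ with $R\le2K\Phi$.

In case (a) of Definition~\ref{def:accurate}, define recursively
\[
h_a=(\lambda_aq_{a'}+\mu_aq_{a''})^\flat,\qquad q_a=\lambda_aq_{a'}+\mu_aq_{a''}-h_a\ge0.
\]
Then $\delta_a=h_a$, all terms in \eqref{eq:expansion} are nonnegative, and $R\le H\le K\Phi$.

In case (b), let $q_a$ agree with $c_a$ on $T(c_a)$ and vanish elsewhere. This gives $q_j=e_j$ for $j\le n$, and $|c_a-q_a|\le c_a^\flat$ for all $a$. By \eqref{eq:defect} we may take
\[
h_a=c_a^\flat+|\lambda_a|c_{a'}^\flat+|\mu_a|c_{a''}^\flat\le2\bigl(|\lambda_ac_{a'}|+|\mu_ac_{a''}|\bigr),
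\]
which leads to $R\le2\mathcal E\le2K\Phi$.
\end{proof}

\subsection{Projections rarely have double zeros}\label{ssec:projections}

The next lemma rests on a simple fact. A smooth nonnegative function which nearly vanishes at two nearby points has a small second derivative there.

\begin{lemma}\label{lm:projection}
Let $y$ be uniformly distributed in a set $\mathcal Y\subseteq\Omega$ with $\vol\mathcal Y\ge1/L$. Then the set $\mathcal X=\{x\in\Omega:\E\,\Gamma(x^{\T}y)>\tau\}$ has volume less than $1/L$.
\end{lemma}

\begin{proof}
Assume that $\vol\mathcal X\ge1/L$, and set $\rho=\Lambda^{-9}$ and $\omega=\Lambda^{-7}$.

Firstly, we find two nearby points of $\mathcal X$ along which $y$ has a smooth joint projection. Let $x$ and $v$ be independent and uniform in $\Omega$ and $[-1,1]^d$, respectively. Cut $\Omega$ into $\rho^{-d}$ cubes $\Omega_l$ of side $\rho$. The Cauchy--Schwarz inequality gives
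\begin{equation}\label{eq:pair}
\Pr(x\in\mathcal X,\ x+\rho v\in\mathcal X)\ge(2\rho)^{-d}\sum_l\vol(\mathcal X\cap\Omega_l)^2\ge2^{-d}L^{-2}.
\end{equation}
Let $\varphi(\xi)=\E\exp(-2\pi\mathrm i\,\xi^{\T}y)$, so that $\int_{\R^d}|\varphi|^2=1/\vol\mathcal Y\le L$ by Plancherel's theorem. For $0\ne\theta\in\R^2$, write $\|\theta\|=\max\{|\theta_1|,|\theta_2|\}$. The density of $\theta_1x+\theta_2v$ is at most $\|\theta\|^{-d}$, hence $\E|\varphi(\theta_1x+\theta_2v)|^2\le L\|\theta\|^{-d}$. For
\[
F(x,v):=\int_{\|\theta\|>\Lambda}\|\theta\|^3\,|\varphi(\theta_1x+\theta_2v)|\,\mathrm d\theta,
\]
Minkowski's inequality and $d\ge12$ yield
\[
(\E F^2)^{1/2}\le\sqrt L\int_\Lambda^\infty u^{3-d/2}\,8u\,\mathrm du\le8\sqrt L\,\Lambda^{5-d/2}.
\]
Thus $\Pr(F>8\Lambda^5)\le L\Lambda^{-d}$. This is less than the bound in \eqref{eq:pair}, because $\Lambda^d\ge4^dn^3>2^dL^3$. We can therefore fix $x$ and $v$ with
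\[
x\in\mathcal X,\qquad x+\rho v\in\mathcal X,\qquad F(x,v)\le8\Lambda^5.
\]

The distribution of $(x^{\T}y,v^{\T}y)$ has the Fourier transform $\varphi(\theta_1x+\theta_2v)$. By Fourier inversion, it has a density $f(t,w)\ge0$ of class $C^3$, which vanishes for $|w|>d/2$. Using $|\varphi|\le1$ for $\|\theta\|\le\Lambda$, we get
\begin{equation}\label{eq:smooth}
|\partial_t^jf|\le(2\pi)^j\bigl(4\Lambda^{j+2}+8\Lambda^{j+2}\bigr)\le3000\,\Lambda^{j+2}\le\Lambda^{j+3}/d,\qquad j=2,3.
\end{equation}
The densities of $x^{\T}y$ and $(x+\rho v)^{\T}y$ are, respectively,
\[
p_0(t)=\int f(t,w)\,\mathrm dw,\qquad p_1(t)=\int f(t-\rho w,w)\,\mathrm dw.
\]

Next, let $p$ be either of $p_0$ and $p_1$. By \eqref{eq:smooth} we have $|p''|\le\Lambda^5$ and $|p'''|\le\Lambda^6$, so $\int_{-h}^hp$ differs from $2hp(0)+h^3p''(0)/3$ by at most $\Lambda^6h^4/12$. Taking $h=\eta$ and $h=\eta/\Lambda$, we obtain
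\[
\tau<\int\Gamma p\le-\frac\eta\Lambda\,p(0)+\frac{\eta^3}\Lambda\Bigl(\frac16-\frac1{3\Lambda^2}\Bigr)p''(0)+\Lambda^5\eta^4.
\]
The last term is at most $\tau/2$. Multiplying by $\Lambda/\eta^3$ gives
\[
\frac1{2\Lambda^2}+\frac{p(0)}{\eta^2}<\Bigl(\frac16-\frac1{3\Lambda^2}\Bigr)p''(0),
\]
and consequently
\begin{equation}\label{eq:doublezero}
p_0''(0)>3\Lambda^{-2},\qquad p_0(0),\ p_1(0)\le\eta^2\Lambda^5=\Lambda^{-35}.
\end{equation}

Finally, we use $f\ge0$. For each $w$ there is a $\zeta$ with $|\zeta|\le\rho|w|$ such that
\[
(\rho w/2)^2\,\partial_t^2f(\zeta,w)=f(0,w)-2f(-\rho w/2,w)+f(-\rho w,w)\le f(0,w)+f(-\rho w,w).
\]
For $|w|\ge\omega$, this and \eqref{eq:smooth} imply
\[
\partial_t^2f(0,w)\le\frac{4\bigl(f(0,w)+f(-\rho w,w)\bigr)}{\rho^2\omega^2}+\frac{\rho|w|\Lambda^6}d.
\]
For $|w|<\omega$ we use $\partial_t^2f\le\Lambda^5/d$. Integration over $|w|\le d/2$ leads to
\[
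p_0''(0)\le\frac{4\bigl(p_0(0)+p_1(0)\bigr)}{\rho^2\omega^2}+\frac{\rho d\Lambda^6}4+\frac{2\omega\Lambda^5}d
\le\frac8{\Lambda^3}+\frac d{4\Lambda^3}+\frac2{d\Lambda^2}\le\frac3{\Lambda^2},
\]
contradicting \eqref{eq:doublezero}.
\end{proof}

\subsection{Random sampling}\label{ssec:sampling}

We now transfer Lemma~\ref{lm:projection} to all $k\times k$ blocks of a random sample. The following lemma will be applied twice, once to the rows and once to the columns.

\begin{lemma}\label{lm:sampling}
Let $(Z,\sigma)$ be a probability space, let $G:\Omega\times Z\to[-1,1]$, and let $c\in\R$. For a probability measure $\nu$ on $Z$, write $G(x,\nu)=\int G(x,z)\,\mathrm d\nu(z)$. Let $\mathcal F$ be a family of probability measures $\nu\le L\sigma$, each satisfying $\vol\{x\in\Omega:G(x,\nu)>c\}\le1/L$. If $x_1,\dots,x_n$ are independent and uniform in $\Omega$, then with probability at least $7/8$,
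\begin{equation}\label{eq:few}
\bigl|\{i:G(x_i,\nu)>c+2\tau\}\bigr|<\Delta\qquad\text{for all }\nu\in\mathcal F.
\end{equation}
\end{lemma}

\begin{proof}
Let $\ell=\lceil2\tau^{-2}\ln(4L)\rceil$. For $z\in Z^\ell$ define
\[
\mathcal X_z=\Bigl\{x\in\Omega:\frac1\ell\sum_{l=1}^\ell G(x,z_l)>c+\tau\Bigr\}.
\]
Call $z$ a \emph{witness} if $\vol\mathcal X_z\le2/L$ and $x_i\in\mathcal X_z$ for at least $\Delta$ indices $i$. Let $\Psi$ be the $\sigma^\ell$-measure of the set of witnesses. A fixed $z$ is a witness with probability at most $(2n/L)^\Delta=4^{-\Delta}$, so $\E\Psi\le4^{-\Delta}$.

Now fix a sample for which \eqref{eq:few} fails at some $\nu$, and draw $z$ from $\nu^\ell$. By Hoeffding's inequality, for every $x$ the average in the definition of $\mathcal X_z$ exceeds $G(x,\nu)$ by $\tau$ or more with probability at most $\exp(-\ell\tau^2/2)\le1/(4L)$. The same holds for deviations downwards. Hence the expected volume of $\mathcal X_z\cap\{x:G(x,\nu)\le c\}$ is at most $1/(4L)$, and Markov's inequality gives $\vol\mathcal X_z\le2/L$ with probability at least $3/4$. Also, $\mathcal X_z$ contains every $x_i$ with $G(x_i,\nu)>c+2\tau$ with probability at least $1-n/(4L)\ge3/4$. So $z$ is a witness with probability at least $1/2$, and $\nu^\ell\le L^\ell\sigma^\ell$ gives $\Psi\ge L^{-\ell}/2$.

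By Markov's inequality again, \eqref{eq:few} fails with probability at most $2L^\ell4^{-\Delta}$. This is at most $1/8$, since $\Delta\ge3\tau^{-2}\ln^2(32n)\ge\ell\ln L+2$.
\end{proof}

\begin{lemma}\label{lm:mean}
For the random points in Theorem~\ref{thm:core}, with probability at least $3/4$ every block sum $R$ satisfies
\begin{equation}\label{eq:mean}
\sum_{i,j}\Gamma(x_i^{\T}y_j)R_{ij}\le7\tau\sum_{i,j}R_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:sampling} with $(Z,\sigma)=(\Omega,\vol)$, $G(x,y)=\Gamma(x^{\T}y)$, $c=\tau$, and the uniform distributions on the sets $\mathcal Y$ of volume at least $1/L$. Its hypothesis holds by Lemma~\ref{lm:projection}. Fix $x_1,\dots,x_n$ satisfying \eqref{eq:few}, and for $|I|=k$ define
\[
\Gamma_I(y)=\frac1k\sum_{i\in I}\Gamma(x_i^{\T}y).
\]
The mean of $\Gamma_I$ over any such $\mathcal Y$ is at most $3\tau+\Delta/k=4\tau$. Therefore $\vol\{y\in\Omega:\Gamma_I(y)>4\tau\}<1/L$ for every $I$.

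Apply Lemma~\ref{lm:sampling} again, now to $y_1,\dots,y_n$. We take $Z=\{1,\dots,n\}$ with the uniform measure, $G(y,i)=\Gamma(x_i^{\T}y)$, $c=4\tau$, and the uniform distributions on the sets $I$. With probability at least $7/8$, for every $I$ fewer than $\Delta$ indices $j$ have $\Gamma_I(y_j)>6\tau$. The mean of $\Gamma(x_i^{\T}y_j)$ over any $k\times k$ block is then at most $6\tau+\Delta/k=7\tau$, and \eqref{eq:mean} follows by linearity.
\end{proof}

\subsection{Proof of the lower bound}\label{ssec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Write $t_{ij}=x_i^{\T}y_j$. Its density $\phi$ is the $d$-fold convolution of the density $-2\ln(4|t|)$ on $|t|\le\frac14$. The latter has squared $L^2$ norm $4$, so $\phi\le4$. Convolution preserves the class of even densities that are nonincreasing in $|t|$, so $\phi$ belongs to this class. As $\phi$ vanishes for $|t|>d/4$, we have $1\le\frac12+\frac d2\phi(\frac1{16})$. Hence $\phi(t)\ge1/d$ for $|t|\le\frac1{16}$. Also, $\E t_{ij}^2=d/144$.

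Let $\mathcal G$ be the set of positions with $\eta/2\le|t_{ij}|\le\eta$. Each position belongs to $\mathcal G$ with the same probability $\varpi\ge\eta/d$. Two positions in different rows and different columns are independent, so the variance of $|\mathcal G|$ is at most $2n^3\varpi$. By Chebyshev's inequality,
\begin{equation}\label{eq:good}
|\mathcal G|\ge\frac{\eta n^2}{2d}
\end{equation}
fails with probability at most $8/(n\varpi)\le8d\Lambda^{20}/n\le1/4$. Furthermore,
\[
\Sigma:=\sum_{i,j}t_{ij}^2\Bigl(\bigl[\,|t_{ij}|\le\eta/\Lambda\,\bigr]+7\tau\Bigr)
\]
has expectation at most $(\frac83+\frac{7d}{144})\tau n^2\le d\tau n^2/2$. Thus
\begin{equation}\label{eq:Sigma}
\Sigma\le2d\tau n^2
\end{equation}
fails with probability at most $1/4$. With probability at least $1/4$, therefore, \eqref{eq:mean}, \eqref{eq:good} and \eqref{eq:Sigma} all hold. We fix such a sample.

Consider a scheme of length $s$ which is $K$-accurate for a positive multiple of $N$. After a scaling, Lemma~\ref{lm:blocks} provides a block sum $R\le2K^2N$ with $R_{ij}\ge t_{ij}^2$ outside $\mathcal S$. From \eqref{eq:mean} and \eqref{eq:Sigma} we get
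\[
\frac1{2\Lambda}\cdot\frac{\eta^2}4\,|\mathcal G\setminus\mathcal S|
\le\frac1{2\Lambda}\sum_{|t_{ij}|\le\eta}R_{ij}
\le\sum_{|t_{ij}|\le\eta/\Lambda}R_{ij}+7\tau\sum_{i,j}R_{ij}
\le2K^2\Sigma\le4dK^2\tau n^2.
\]
Since $\tau=\eta^3/\Lambda^3$ and $\Lambda\ge3000dK$, it follows that
\[
|\mathcal G\setminus\mathcal S|\le\frac{32dK^2\eta n^2}{\Lambda^2}\le\frac{\eta n^2}{4d}.
\]
Together with \eqref{eq:good}, this shows that $3sk^2+nk\ge|\mathcal S|\ge\eta n^2/(4d)$. Because $n\ge\Lambda^{401}$, we have $nk\le\eta n^2/(8d)$. Consequently,
\[
s\ge\frac{\eta n^2}{24dk^2}=\frac{n^2}{24d\,\Lambda^{400}}\ge\frac{n^2}{\Lambda^{401}}.\qedhere
\]
\end{proof}

\subsection{Upper bounds}\label{ssec:upper}

Low rank does give some saving. We use the upper bound theorem \cite{mcmullen1970}: for fixed $m$, a polytope of dimension at most $m$ with at most $g$ facets has $\bigO(g^{\lfloor m/2\rfloor})$ vertices. The grouping of columns below is a standard device for linear circuits \cite{juknaS2013}. The case $r=3$ is a nested version of Shitov's observation that an arc of vertices of a polygon and a disjoint arc of edges give a block of bounded nonnegative rank; see \cite[Section~4.1]{kwanSZ2022}.

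\begin{theorem}\label{thm:upper}
Fix $r$, and let $N\ge0$ have order $n$ and rank at most $r$. Then $N$ is evaluated exactly by a cancellation-free scheme of length
\[
\bigO(n)\ \text{ if }r\le3,\qquad \bigO(n\log n)\ \text{ if }r=4,\qquad \bigO(n^{2-1/h})\ \text{ if }r\ge5,
\]
where $h=\lfloor(r-1)/2\rfloor$. The same holds for $M^{-1}$ whenever $M=D_M-N$ is a nonsingular M-matrix with $D_M$ diagonal.
\end{theorem}

\begin{proof}
The diagonal of $D_M$ is positive, and $M^{-1}=D_M^{-1}+D_M^{-1}NM^{-1}$. The second term is nonnegative and has rank at most $r$, so it suffices to treat $N$.

For a set $J$ of columns, let $\mathcal C_J$ be the cone of nonnegative vectors in the row space of $N_{:,J}$. It is pointed, has dimension at most $r$, and has at most $|J|$ facets. Hence it has $\bigO(|J|^h)$ extreme rays when $r\ge3$, and at most two when $r\le2$. Choose one generator on each ray. By Carath\'eodory's theorem, every vector in $\mathcal C_J$ is a nonnegative combination of at most $r$ generators. This settles $r\le2$.

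Let $r\ge4$, and let $s(g)$ be the largest number of steps needed, over $|J|\le g$, to form $e^{\T}b_J$ for all generators $e$ of $\mathcal C_J$. If $J$ is split into halves $J_1$ and $J_2$, the restrictions of $e$ lie in $\mathcal C_{J_1}$ and $\mathcal C_{J_2}$. Thus $s(2g)\le2s(g)+\bigO(g^h)$, giving $s(g)=\bigO(g\log g)$ for $h=1$ and $s(g)=\bigO(g^h)$ for $h\ge2$. Dividing the columns into groups of size at most $g$, we obtain $Nb$ in at most $\lceil n/g\rceil(s(g)+rn)$ steps. We take $g=\lceil n^{1/h}\rceil$.

Now let $\rank N=3$. Discard the zero columns and scale the others to have sum one, at the cost of $n$ steps. Their convex hull is a polygon with vertices $z_1,\dots,z_l$ in cyclic order, where $l\le n$. The rows of $N$ are given by affine functions that are nonnegative on the polygon. By an edge function we mean a nonzero such function that vanishes on an edge; let $\psi_i$ be the one for $z_iz_{i+1}$, with $z_{l+1}=z_1$. Every column is a convex combination of three vertices, and every row is a nonnegative combination of three edge functions. So, up to $\bigO(n)$ steps, the task is to form $\sum_jc_j\psi_i(z_j)$ for all $i$ from given $c_1,\dots,c_l$.

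For $3\le i\le l$, let $\Pi_i$ be the convex hull of $z_1,\dots,z_i$, and let $\mathcal F_i$ consist of its edge functions for $z_1z_2$, $z_{i-1}z_i$ and $z_iz_1$. Every $\psi\in\mathcal F_{i+1}$ is nonnegative on $\Pi_i$ and vanishes at $z_1$ or at $z_i$. It is therefore a nonnegative combination of the two edge functions of $\Pi_i$ at that vertex, both of which are in $\mathcal F_i$. Hence the three sums $\sum_{j\le i+1}c_j\psi(z_j)$, $\psi\in\mathcal F_{i+1}$, follow from the three sums for $\mathcal F_i$ in six steps. As $\psi_i\in\mathcal F_{i+1}$, one sweep produces $\sum_{j<i}c_j\psi_i(z_j)$ for all $i<l$. A sweep in the opposite order produces $\sum_{j>i+1}c_j\psi_i(z_j)$, and the sum for $\psi_l$ is formed directly.
\end{proof}

\begin{remark}\label{rk:squares}
For entrywise squares of matrices of fixed rank $d$, the exponent $2-\Theta(1/d)$ given by Theorem~\ref{thm:core} has the right form. Let $N_{ij}=S_{ij}^2$ with $\rank S\le d$, and let $J$ be a group of $g$ columns. The closed orthants cut the row space of $S_{:,J}$ into pointed cones, which have at most $2g^{d-1}$ extreme rays altogether. Each row of $S_{:,J}$ is a nonnegative combination of at most $d$ generators from one orthant. Its square is then a nonnegative combination of at most $d^2$ nonnegative entrywise products of two generators. There are $\bigO(g^{2d-2})$ such products, so a group costs $\bigO(g^{2d-1}+n)$ steps. With $g=\lceil n^{1/(2d)}\rceil$, the total is $\bigO(n^{2-1/(2d)})$.
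\end{remark}

\section{Examples}\label{sec:examples}

Let $z_1,\dots,z_n$ be independent and uniform in $\Omega$, and define
\[
P_{ij}=\varepsilon\,(z_i^{\T}z_j)^2.
\]
The matrix $P$ is symmetric positive semidefinite, has rank at most $d(d+1)/2$, and is almost surely entrywise positive. We take $\varepsilon>0$ so small that $P\one\le\frac14\one$ and $P^2\le\frac12P$. Then $P^l\le2^{1-l}P$, and hence
\begin{equation}\label{eq:series}
P\le P_\vartheta:=\sum_{l\ge1}\vartheta^{l-1}P^l\le2P,\qquad 0\le\vartheta\le1.
\end{equation}

\begin{example}[Low-rank updates in $A$ and $D$]\label{eg:solve}
The matrix $M=I-P$ is a symmetric, irreducible and strictly diagonally dominant M-matrix of the form \eqref{eq:dplr}. Its spectral condition number is at most $4/3$, and $M^{-1}=I+P_1$. In \eqref{eq:mare}, take
\[
A=D=M,\qquad B=C=\frac1{2n}\one\one^{\T}.
\]
Then $W\one\ge\frac14\one$, so this MARE satisfies the assumptions of the dADDA. Expanding \eqref{eq:cayley} in powers of $P$, we obtain
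\[
A_{\alpha,\beta}=\frac{1-\alpha}{1+\beta}\,I+\frac{\alpha+\beta}{(1+\beta)^2}\,P_\vartheta,\qquad \vartheta=\frac\beta{1+\beta}.
\]
\end{example}

\begin{example}[Low-rank $B$ and $C$]\label{eg:mare}
In \eqref{eq:mare}, take $A=D=I$ and $B=C=P$. Then $W$ is a symmetric irreducible M-matrix with $W\one\ge\frac34\one$. The iterates $X_0=0$, $X_{l+1}=\frac12(P+X_lPX_l)$ increase. By induction they lie below every nonnegative solution, and also below $P$, since $P^3\le P$. So they converge to the minimal nonnegative solution $X$. Their columns lie in the range of $P$, and thus
\[
\tfrac12P\le X\le P,\qquad \rank X\le\rank P.
\]
\end{example}

\begin{theorem}\label{thm:main}
Let $\Phi$ stand for any of $M^{-1}$ and $A_{\alpha,\beta}$ in Example~\ref{eg:solve}, with $\alpha,\beta$ as in \eqref{eq:cayley}, and $X$ in Example~\ref{eg:mare}.
\begin{enumerate}
\item[(i)] Fix $r>10^6$, and let $K=n^{2/\sqrt r}$. For all large $n$ there is a choice of $P$ with $\rank P\le r$ such that, for each $\Phi$, every $K$-accurate linear scheme for $\Phi$ has length at least $n^{2-1000/\sqrt r}$.
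\item[(ii)] Fix $K\ge1$. For all large $n$ there is a choice of $P$ with $\rank P\le\ln^2n$ such that, for each $\Phi$, every $K$-accurate linear scheme for $\Phi$ has length at least $n^2/(\ln n)^{803}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n'=\lfloor n/2\rfloor$ and $N_{ij}=(z_i^{\T}z_{n'+j})^2$ for $i,j\le n'$. By \eqref{eq:series} and the two examples, the off-diagonal block $\Phi_{1:n',\,n'+1:2n'}$ lies between $cN$ and $2cN$ for some $c>0$. Given a $K$-accurate scheme for $\Phi$, discard the outputs outside this block, and replace by zero every coefficient that multiplies an input outside it. This restricts $H$ and $\mathcal E$ to the block and keeps nonnegative coefficients nonnegative. The result is a $2K$-accurate scheme for $cN$ of the same length. Whenever \eqref{eq:Lambda} holds with $n'$ and $2K$ in place of $n$ and $K$, Theorem~\ref{thm:core} thus provides points for which all these lengths are at least $(n')^2\Lambda^{-401}$.

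For (i), take $d=\lfloor1.4\sqrt r\rfloor$ and $\Lambda=\lfloor n^{2.4/\sqrt r}\rfloor$. Then $d(d+1)/2\le r$, $3/d<2.2/\sqrt r$ and $\Lambda^{401}\le n^{963/\sqrt r}\le n^{0.963}$. For (ii), take $d=\lceil\ln n\rceil$ and $\Lambda=\lceil4\ln^2n\rceil$. In both cases \eqref{eq:Lambda} and the stated bounds hold for large $n$.
\end{proof}

\begin{remark}
A cancellation-free scheme with entrywise relative error at most $\frac12$ for all $b\ge0$ is $2$-accurate. So Theorem~\ref{thm:main} applies to every representation of $X$ by sums and products of nonnegative matrices, whether they are thin, sparse or hierarchical, and it bounds the total number of their nonzero entries from below, up to a constant factor. This includes the factored form returned by the dADDA. In contrast, a signed factorization of the same $X$ has at most $2rn$ entries.
\end{remark}

\begin{remark}\label{rk:scope}
The lower bounds concern routines that are valid for all nonnegative right-hand sides. They do not cover branching on $b$, extended precision, or division by quantities depending on $b$; division is known to help in other subtraction-free problems \cite{fominGK2016}. For schemes with subtractions, error constants larger than $K$, such as $n$, are not excluded. The upper bounds count only the steps involving $b$, and we make no claim on the cost or accuracy of computing their coefficients.
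\end{remark}

\section{Conclusions}\label{sec:conclusions}

The dADDA of Guo, Chu and Liang \cite{guoCL2020} combines linear cost with freedom from cancellation when its low-rank terms come with nonnegative factors. We have shown that, for linear schemes, low rank alone does not suffice. For M-matrices $D_M-N$ with $N\ge0$ of fixed rank $r>10^6$, the worst-case exponent of a cancellation-free solve lies between $2-1000/\sqrt r$ and $2-2/(r-1)$. It is therefore below $2$ for every $r$, and it tends to $2$, the exponent of dense substitution, as $r$ grows. For $r\le3$, linear length is achievable.

Our lower bounds are asymptotic, and their constants are large and have not been optimized. We have not determined the smallest rank at which linear length fails, nor whether the saving in the exponent for general matrices is of order $r^{-1/2}$, $r^{-1}$ or in between.

\begin{thebibliography}{99}

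\bibitem{alfaXY2002}
A.~S. Alfa, J.~Xue, and Q.~Ye, \emph{Accurate computation of the smallest eigenvalue of a diagonally dominant M-matrix}, Math. Comp., 71 (2002), pp.~217--236.

\bibitem{alonFKK2003}
N.~Alon, W.~Fernandez de la Vega, R.~Kannan, and M.~Karpinski, \emph{Random sampling and approximation of MAX-CSPs}, J. Comput. System Sci., 67 (2003), pp.~212--243.

\bibitem{chazelle1997}
B.~Chazelle, \emph{Lower bounds for off-line range searching}, Discrete Comput. Geom., 17 (1997), pp.~53--65.

\bibitem{deGoisSV2026}
C.~de Gois, T.~S.~R. Santos, and C.~Vieira, \emph{Quantum communication and Bell nonlocality require infinite classical communication to simulate}, arXiv:2609.04182, 2026.

\bibitem{fioriniRT2012}
S.~Fiorini, T.~Rothvo{\ss}, and H.~R. Tiwary, \emph{Extended formulations for polygons}, Discrete Comput. Geom., 48 (2012), pp.~658--668.

\bibitem{fominGK2016}
S.~Fomin, D.~Grigoriev, and G.~Koshevoy, \emph{Subtraction-free complexity, cluster transformations, and spanning trees}, Found. Comput. Math., 16 (2016), pp.~1--31.

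\bibitem{guo2001}
C.-H. Guo, \emph{Nonsymmetric algebraic Riccati equations and Wiener--Hopf factorization for M-matrices}, SIAM J. Matrix Anal. Appl., 23 (2001), pp.~225--242.

\bibitem{guoCL2020}
Z.-C. Guo, E.~K.-W. Chu, and X.~Liang, \emph{Highly accurate decoupled doubling algorithm for large-scale M-matrix algebraic Riccati equations}, arXiv:2011.00471, 2020.

\bibitem{hatamiHL2020}
H.~Hatami, K.~Hosseini, and S.~Lovett, \emph{Sign rank vs discrepancy}, in Proc. 35th Computational Complexity Conference, 2020.

\bibitem{iannazzoNP2026}
B.~Iannazzo, M.~Najafi Kalyani, and F.~Poloni, \emph{The mmatrix toolbox: componentwise accurate algorithms for M-matrices with triplet representation}, arXiv:2607.05437, 2026.

\bibitem{juknaS2013}
S.~Jukna and I.~Sergeev, \emph{Complexity of linear Boolean operators}, Found. Trends Theor. Comput. Sci., 9 (2013), pp.~1--123.

\bibitem{kwanSZ2022}
M.~Kwan, L.~Sauermann, and Y.~Zhao, \emph{Extension complexity of low-dimensional polytopes}, Trans. Amer. Math. Soc., 375 (2022), pp.~4209--4250; arXiv:2006.08836.

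\bibitem{mattila2015}
P.~Mattila, \emph{Fourier Analysis and Hausdorff Dimension}, Cambridge University Press, 2015.

\bibitem{mcmullen1970}
P.~McMullen, \emph{The maximum numbers of faces of a convex polytope}, Mathematika, 17 (1970), pp.~179--184.

\bibitem{miller1975}
W.~Miller, \emph{Computational complexity and numerical stability}, SIAM J. Comput., 4 (1975), pp.~97--107.

\bibitem{nguyenP2015}
G.~T. Nguyen and F.~Poloni, \emph{Componentwise accurate fluid queue computations using doubling algorithms}, Numer. Math., 130 (2015), pp.~763--792.

\bibitem{razborov1992}
A.~A. Razborov, \emph{On the distributional complexity of disjointness}, Theoret. Comput. Sci., 106 (1992), pp.~385--390.

\bibitem{xueL2017}
J.~Xue and R.-C. Li, \emph{Highly accurate doubling algorithms for M-matrix algebraic Riccati equations}, Numer. Math., 135 (2017), pp.~733--767.

\bibitem{xueXL2012}
J.~Xue, S.~Xu, and R.-C. Li, \emph{Accurate solutions of M-matrix algebraic Riccati equations}, Numer. Math., 120 (2012), pp.~671--700.

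\end{thebibliography}

\end{document}
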